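# A change-of-measure proof of asymptotically-exact selective inference for quantile regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confidence intervals for the effects of selected variables must account for the selection. For randomized $\ell_1$-penalized smoothed quantile regression, Wang, Panigrahi and He (2024) proposed a pivot for this purpose. Their main theorem states that its conditional coverage is asymptotically exact, uniformly over distributions and even when selection is rare. We give a short, self-contained proof of this theorem.

The proof writes the Gaussian randomization density as an exponential tilt times a bounded function. The tilted observations are still independent and identically distributed, so the approximation errors can be controlled by their means and variances. Ordinary and rare selection events are treated together, and two of the four original assumptions are not needed.

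## 1 Introduction

Smoothed quantile regression (SQR) replaces the check loss of Koenker and Bassett (1978) with a differentiable convex loss (Fernandes et al., 2021; He et al., 2023). Wang, Panigrahi and He (2024), hereafter WPH, select variables with a randomized, penalized version of this loss and then condition on the outcome. Their Theorem 1 gives asymptotically-exact coverage when the parameters, scaled by $\sqrt n$, are of order $r_n=o(n^{1/6})$.

The difficulty is that selection can have probability as small as $e^{-Cr_n^2}$, and every error must be small relative to this number. WPH use a Stein bound together with third derivatives of the pivot and of its weight function. They treat bounded and diverging $r_n$ separately. The second case splits again according to a sign, and it requires Mills' ratio and Varadhan's lemma. Two remainders are controlled by hypothesis, in their Assumptions C and D.

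The proof given here is simpler in four ways:

1. one argument covers bounded and diverging $r_n$;
2. the only smoothness required of the pivot is a Lipschitz bound;
3. a cumulant expansion and Chebyshev's inequality replace Stein's method and large deviation theory;
4. the same calculation controls the remainders, so Assumptions C and D are dropped.

No result of WPH is used.

### 1.1 The randomized SQR method

Let $(y_i,x_i)\in\mathbb R\times\mathbb R^p$, $i\le n$, be i.i.d. copies of $(y,x)\sim\mathbb F$, with joint law $\mathbb F_n$. The dimension $p$ is fixed, and $\mathbb F$ may depend on $n$. Fix $\tau\in(0,1)$ and let $\rho_\tau(z)=z\{\tau-1(z<0)\}$. Let $K$ be a symmetric probability density with finite variance and distribution function $\mathcal K$, and put $K_h=h^{-1}K(\cdot/h)$. The smoothed loss is

$$\widehat Q(\beta)=\frac1n\sum_{i=1}^n\int\rho_\tau(z)K_h(z+x_i^\top\beta-y_i)\,dz .$$

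Given $\lambda>0$ and a fixed positive definite $\Omega$, draw $\sqrt n\,\omega_n\sim\mathcal N(0,\Omega)$ independently of the data and solve

$$\underset{\beta\in\mathbb R^p}{\text{minimize}}\quad\sqrt n\,\widehat Q(\beta)+\lambda\|\beta\|_1-\sqrt n\,\omega_n^\top\beta. \tag{1}$$

Let $E$ be the observed support, $E'$ its complement and $q=|E|$. For $j\in E$, the target $b_n^{j\cdot E}$ is the $j$th coordinate of

$$b_n^E=\operatorname*{argmin}_{b\in\mathbb R^q}\mathbb E\,\rho_\tau(y-x_E^\top b).$$

As in the theorem of WPH, one bandwidth $h=o(n^{-1/4})$ is used for both selection and inference.

### 1.2 Tilting and a first example

Write $\phi_\Omega$ for the $\mathcal N(0,\Omega)$ density. Completing the square gives, for every $\theta$,

$$\phi_\Omega(w)=\exp\big(\theta^\top w+\tfrac12\theta^\top\Omega\theta\big)\,\phi_\Omega(w+\Omega\theta). \tag{2}$$

For example, let $S$ be a standardized i.i.d. sum and $\omega$ an independent standard normal variable. Conditioning on $S+\omega=2r$ weights the data by

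$$\phi_1(S-2r)\propto e^{rS}\,\phi_1(S-r).$$

The factor $e^{rS}$ keeps the observations i.i.d. and moves the center of $S$ to about $r$. The remaining factor is then a fixed bounded function of an asymptotically standard normal variable, so nothing rare is left. We apply this idea to the exact conditional law produced by (1).

## 2 Related work

**Asymptotics of selective pivots.** Selective central limit theorems under randomization go back to Tian and Taylor (2018) and Markovic and Taylor (2016). Panigrahi (2023) reached rare events under Gaussian randomization by Stein's method, and the proof in WPH builds on hers. Bakshi et al. (2024) extend the pivot to other M-estimators, and Bakshi et al. (2026) use a Lindeberg argument for a different selection rule. Perry et al. (2026) analyze a different interval, with selection probability bounded away from zero. Yuan et al. (2026) treat distributed quantile regression through an approximate likelihood. We know of no shorter proof of the WPH theorem in the literature.

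**Densities and exponential tilting.** The tools we use are classical. Tilting, and the range $o(n^{1/6})$, are from Cramér (1938). Inverting the optimality conditions of a randomized program is due to Tian Harris et al. (2016). Field (1982) and Almudevar et al. (2000) combine a tilt with a Jacobian to approximate densities of M-estimators, and Portnoy (2012) applies the Cauchy–Binet formula to the density of regression quantiles. The covering and convexity steps follow Bickel (1975) and Pollard (1991). The Gaussian pivot and its bivariate truncated normal form are due to Panigrahi et al. (2024). Our contribution is to combine these tools so that the estimators are linearized only after the change of measure.

## 3 Pivot in terms of the score

### 3.1 Basics

We work on the scale $u=\sqrt n\,b\in\mathbb R^q$ and list the coordinates in $E$ first. Define

$$\psi(u)=\Big\{\mathcal K\Big(\frac{x_E^\top u/\sqrt n-y}{h}\Big)-\tau\Big\}x,\qquad k(u)=K_h\big(x_E^\top u/\sqrt n-y\big),$$

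with a subscript $i$ for the $i$th observation. The score and the Jacobian determinant of its $E$-block are

$$S(u)=\frac1{\sqrt n}\sum_{i=1}^n\psi_i(u),\qquad \mathcal J(u)=\det\Big(\frac1n\sum_{i=1}^nk_i(u)\,x_{i,E}x_{i,E}^\top\Big).$$

Thus $S(u)$ is the gradient of $\sqrt n\,\widehat Q$ at $(u/\sqrt n,0)$. Let $\widehat u$ minimize $\widehat Q(u/\sqrt n,0)$, let $\bar u$ minimize its expectation, and put $u^*=\sqrt n\,b_n^E$. Then $S_E(\widehat u)=0$ and $\mathbb ES_E(\bar u)=0$. Finally, let

$$J=\mathbb E[k(\bar u)\,xx_E^\top]=\begin{bmatrix}J_E\\ J_{E'}\end{bmatrix}\in\mathbb R^{p\times q},\qquad H=\operatorname{Cov}\psi(\bar u)\in\mathbb R^{p\times p}.$$

We keep the first two assumptions of WPH, with constants common to all $n$ and all distributions considered.

**Assumption A.** For all $\gamma\in\mathbb R^p$, $\mathbb E\exp(\gamma^\top x)\le\exp(\sigma^2\|\gamma\|^2)$.

**Assumption B.** For $E\subseteq[p]$, the conditional density $f_{y|x_E}$ is almost surely $l_{0,E}$-Lipschitz, and $\mathbb E[k(u^*)x_Ex_E^\top]\succeq m_{0,E}I$ with $m_{0,E}>0$.

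Assumption B ranges over all $E$, as in WPH, whose Proposition 1 takes a supremum over $E$. We need its first part only for $E=[p]$, and its second part only for the selected set.

Below, $c$ and $C$ are positive constants that do not depend on $n$, $\mathbb F_n$ or the conditioning values. Bounds are asserted for all sufficiently large $n$.

**Proposition 1.** *Under Assumptions A and B, $\|\bar u-u^*\|\to0$. Moreover, $\|J\|+\|H\|\le C$, $J_E\succeq cI$ and $H_{E,E}\succeq cI$.*

The first claim is the usual bound on the smoothing bias (He et al., 2023). Proofs for this section are in Appendix A.

### 3.2 The refitted estimators

Let $\Sigma=J_E^{-1}H_{E,E}J_E^{-1}$ and $\sigma_j^2=\Sigma_{jj}$. Let $e_j$ be the $j$th coordinate vector, and let $\mathbb S$ be the matrix that deletes coordinate $j$. With $F=H_{\cdot,E}H_{E,E}^{-1}J_E$, define

$$M=-\frac{F\Sigma e_j}{\sigma_j^2},\qquad N=\begin{bmatrix}-F_E\mathbb S^\top&0\\-F_{E'}\mathbb S^\top&I\end{bmatrix},\qquad \Gamma(u)=\begin{pmatrix}\mathbb S\,(u-\Sigma e_ju_j/\sigma_j^2)\\ S_{E'}(u)+(F_{E'}-J_{E'})u\end{pmatrix}.$$

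The matrices $M,N$ are the $M^j,N^j$ of WPH. Their nuisance statistic is $\Gamma(\widehat u)/\sqrt n$. Their nuisance parameter, in the form given in their Appendix A, is $g_n^{j\cdot E}=\mathbb E\Gamma(\bar u)/\sqrt n$.

The $j$th coordinate of $u-\Sigma e_ju_j/\sigma_j^2$ is zero, and $F_E=J_E$. Multiplying out therefore gives

$$Mu_j+N\Gamma(u)=\begin{pmatrix}0\\ S_{E'}(u)\end{pmatrix}-Ju.$$

This leads us to the process $\xi(u)=S(u)-Ju$, for which

$$\widehat\xi:=\xi(\widehat u)=M\widehat u_j+N\Gamma(\widehat u),\qquad \mu:=\mathbb E\xi(\bar u)=M\bar u_j+N\sqrt n\,g_n^{j\cdot E}. \tag{3}$$

With $\ell=(-J_E^{-1}e_j,\,0)\in\mathbb R^p$, the definitions also give

$$\ell^\top\widehat\xi=\widehat u_j,\qquad \ell^\top\mu=\bar u_j,\qquad \ell^\top H\ell=\sigma_j^2,\qquad H\ell=\sigma_j^2M. \tag{4}$$

### 3.3 The pivot

Let $\widehat B$ be the nonzero part of the solution of (1), $s$ its observed sign vector, and $\widehat D$ the subgradient of the penalty at the solution. Put

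$$T=J\operatorname{Diag}(s),\qquad \eta=T^\top\Omega^{-1}M,\qquad \Psi=(T^\top\Omega^{-1}T)^{-1}.$$

The construction of WPH presupposes $\eta\ne0$ and uses

$$\widehat U=\sqrt n\,\eta^\top|\widehat B|,\qquad \widehat V=\sqrt n\Big(I-\frac{\Psi\eta\eta^\top}{\eta^\top\Psi\eta}\Big)|\widehat B|.$$

The conditioning event is $\{\widehat D=d,\widehat V=v\}$, where $d_E=\lambda s$. It confines $\sqrt n\widehat B$ to the intersection of a line with the open orthant of sign $s$. We write this nonempty segment as

$$\{u_t=u_0+ta:\ t\in\mathcal I\},$$

where $\|a\|=1$ and $\mathcal I$ is an open interval whose closure contains $0$. Define

$$W(\xi)=\int_{\mathcal I}\phi_\Omega(\xi+Ju_t+d)\,dt.$$

WPH parametrize the same segment by $\widehat U$, so their weight $W_0(z_1,z_2)$ is a constant multiple of $W(Mz_1+Nz_2)$. Their pivot is therefore

$$\mathrm{Pivot}(b)=\frac{\int_{-\infty}^{\widehat u_j}\phi_{\sigma_j^2}(z-\sqrt n\,b)\,W(Mz+N\Gamma(\widehat u))\,dz}{\int_{-\infty}^{\infty}\phi_{\sigma_j^2}(z-\sqrt n\,b)\,W(Mz+N\Gamma(\widehat u))\,dz}.$$

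Shifting $z$ by $\widehat u_j$ and using (3) and (4), we get $\mathrm{Pivot}(b)=\Pi(\widehat\xi,\sqrt n\,b)$, where

$$\Pi(\xi,\beta)=\frac{\int_{-\infty}^{0}\phi_{\sigma_j^2}(\ell^\top\xi+z-\beta)\,W(\xi+Mz)\,dz}{\int_{-\infty}^{\infty}\phi_{\sigma_j^2}(\ell^\top\xi+z-\beta)\,W(\xi+Mz)\,dz}.$$

### 3.4 Link with the normal model

Let $\zeta\sim\mathcal N(\mu,H)$. We need only two properties of $\Pi$.

**Proposition 2.** *Under Assumptions A and B:*

*(i) if the law of $\zeta$ is reweighted by $W(\zeta)/\mathbb EW(\zeta)$, then $\Pi(\zeta,\bar u_j)$ is uniform on $(0,1)$;*

*(ii) $\Pi$ is $C$-Lipschitz on $\mathbb R^p\times\mathbb R$.*

## 4 Asymptotic theory

We work in the regime of WPH. For a sequence $r_n=o(n^{1/6})$,

$$\sqrt n\,\big\|(b_n^{j\cdot E},g_n^{j\cdot E})\big\|\le Cr_n,\qquad \|Ju_0+d\|\le Cr_n. \tag{5}$$

The first bound contains their parametrization $\sqrt n(b_n^{j\cdot E},g_n^{j\cdot E})=r_n\beta$. The second is their convention on the conditioning values, which they treat as constants. With $u_0$ an endpoint of the segment, it reads $P^j+Q^jI_1^j=O(r_n)$ in the notation of their Appendix D.2.

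Since (5) consists of upper bounds, we may enlarge $r_n$ and assume $r_n\to\infty$. This covers bounded parameters as well.

**Theorem 1.** *Let $\mathcal F_n$ be a collection of distributions satisfying Assumptions A and B and (5). For $\alpha\in(0,1)$, let $\mathrm{CI}_n=\{b:\alpha/2\le\mathrm{Pivot}(b)\le1-\alpha/2\}$. Then*

$$\lim_n\ \sup_{\mathbb F_n\in\mathcal F_n}\Big|\mathbb P_{\mathbb F_n}\big[b_n^{j\cdot E}\in\mathrm{CI}_n\ \big|\ \widehat D=d,\ \widehat V=v\big]-(1-\alpha)\Big|=0.$$

Three comments are in order.

1. This is Theorem 1 of WPH without their Assumptions C and D. The convergence is also uniform over the values $(d,v)$ allowed by (5).
2. The conditioning variables are continuous. As in WPH, conditional probabilities are defined as ratios of densities.
3. WPH transfer unconditional error bounds to the conditional law through the inequality $\mathbb E[W_0Z]\le\sup W_0\cdot\mathbb EZ$ (their Appendix D.1). There $Z$ takes both signs, and the inequality can then fail. Our proof has no such step.

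We start from the exact conditional law. For bounded $G:\mathbb R^p\to\mathbb R$ and $t\in\mathbb R$, define

$$A_G(t)=\frac{\mathbb E\big[G(\widehat\xi)\,\phi_\Omega(S(u_t)+d)\,\mathcal J(u_t)\big]}{\det J_E},\qquad B_G(t)=\mathbb E\big[G(\zeta)\,\phi_\Omega(\zeta+Ju_t+d)\big].$$

We write $A_1$ and $B_1$ when $G\equiv1$.

**Proposition 3.** *We have*

$$\mathbb E\big[G(\widehat\xi)\ \big|\ \widehat D=d,\widehat V=v\big]=\frac{\int_{\mathcal I}A_G(t)\,dt}{\int_{\mathcal I}A_1(t)\,dt}.$$

The next two results allow us to replace $A$ with its Gaussian counterpart $B$. Both come from (2), and both hold along any sequence satisfying the conditions of Theorem 1.

**Theorem 2.** *Let $G=G_n$ be uniformly bounded and uniformly Lipschitz. For each fixed $R$,*

$$\sup_{|t|\le Rr_n}\frac{|A_G(t)-B_G(t)|}{B_1(t)}\to0.$$

**Theorem 3.** *There are constants $c,C$ such that, for each fixed $R\ge1$ and all large $n$,*

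$$\int_{|t|>Rr_n}\{A_1(t)+B_1(t)\}\,dt\le e^{(C-cR)r_n^2},\qquad \inf_{|t|\le1}B_1(t)\ge e^{-Cr_n^2}.$$

Appendix B contains the tilting calculation, and Appendix C proves the results of this section.

## 5 Discussion

Conditioning on a rare selection changes the law of the sample substantially. Yet the tilt changes the law of each observation by only $O(r_n/\sqrt n)$, which is why elementary arguments still apply. The restriction $r_n=o(n^{1/6})$ is needed only for the error $O(r_n^3/\sqrt n)$ in Lemma 2(i).

As in the original theorem, $p$ is fixed and the pivot uses the population matrices $J$ and $H$. We do not address their estimation.

## References

Almudevar, A., Field, C. and Robinson, J. (2000). The density of multivariate M-estimates. *Ann. Statist.* 28, 275–297.

Bakshi, S., Dempsey, W. and Panigrahi, S. (2024). Selective inference for time-varying moderated effects. arXiv:2411.15908.

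Bakshi, S., Gao, L., Gao, Z. and Panigrahi, S. (2026). Flexible inference for winners with conditional validity. arXiv:2607.18545.

Bickel, P. J. (1975). One-step Huber estimates in the linear model. *J. Amer. Statist. Assoc.* 70, 428–434.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal.* 22, 366–389.

Cramér, H. (1938). Sur un nouveau théorème-limite de la théorie des probabilités. *Actualités Sci. Indust.* 736, 5–23.

Fernandes, M., Guerre, E. and Horta, E. (2021). Smoothing quantile regressions. *J. Bus. Econom. Statist.* 39, 338–357.

Field, C. (1982). Small sample asymptotic expansions for multivariate M-estimates. *Ann. Statist.* 10, 672–689.

Gutiérrez, C. E. (2001). *The Monge–Ampère Equation.* Birkhäuser.

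He, X., Pan, X., Tan, K. M. and Zhou, W.-X. (2023). Smoothed quantile regression with large-scale inference. *J. Econometrics* 232, 367–388.

Koenker, R. and Bassett, G. (1978). Regression quantiles. *Econometrica* 46, 33–50.

Markovic, J. and Taylor, J. (2016). Bootstrap inference after using multiple queries for model selection. arXiv:1612.07811.

Panigrahi, S. (2023). Carving model-free inference. *Ann. Statist.* 51. arXiv:1811.03142.

Panigrahi, S., Fry, K. and Taylor, J. (2024). Exact selective inference with randomization. *Biometrika* 111. arXiv:2212.12940.

Perry, R., Panigrahi, S. and Witten, D. (2026). Post-selection inference for penalized M-estimators via score thinning. arXiv:2601.13514.

Pollard, D. (1991). Asymptotics for least absolute deviation regression estimators. *Econometric Theory* 7, 186–199.

Portnoy, S. (2012). Nearly root-n approximation for regression quantile processes. *Ann. Statist.* 40, 1714–1736.

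Tian, X. and Taylor, J. (2018). Selective inference with a randomized response. *Ann. Statist.* 46, 679–710.

Tian Harris, X., Panigrahi, S., Markovic, J., Bi, N. and Taylor, J. (2016). Selective sampling after solving a convex problem. arXiv:1609.05609.

Wang, Y., Panigrahi, S. and He, X. (2024). Asymptotically-exact selective inference for quantile regression. arXiv:2404.03059.

Yuan, X., Teng, J. and Zhou, Y. (2026). Distributed selective inference for quantile regression. arXiv:2608.13311.

## Appendix A: Proofs for Section 3

Assumption A bounds $\mathbb Ee^{\nu\|x\|}$ for each fixed $\nu$. An $l$-Lipschitz density is at most $\sqrt l$, so both $f_{y|x}$ and $K_h*f_{y|x}$ are bounded and Lipschitz. Since $\mathbb E[k(u)\mid x]=(K_h*f_{y|x})(x_E^\top u/\sqrt n)$, we have

$$\mathbb E[k(u)\mid x]\le C,\qquad \big|\mathbb E[k(u)-k(u')\mid x]\big|\le C\|x\|\,\|u-u'\|/\sqrt n. \tag{6}$$

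We also use an elementary fact about convexity. If the gradient of a convex function points strictly outward everywhere on a sphere, then all minimizers lie inside that sphere.

### A.1 Proof of Proposition 1

Let $F_{y|x}$ be the conditional distribution function of $y$. Since $K$ is symmetric with finite variance and $f_{y|x}$ is Lipschitz,

$$\mathbb E\big[\mathcal K((z-y)/h)\mid x\big]=\int F_{y|x}(z-hw)K(w)\,dw=F_{y|x}(z)+O(h^2),$$

uniformly in $x$ and $z$. The first-order condition for $b_n^E$ is $\mathbb E[\{F_{y|x}(x_E^\top b_n^E)-\tau\}x_E]=0$. Hence $\mathbb ES_E(u^*)=O(\sqrt n\,h^2)=o(1)$.

The derivative of $\mathbb ES_E(u)$ is $\mathbb E[k(u)x_Ex_E^\top]$. By Assumption B and (6), it is at least $cI$ when $\|u-u^*\|\le1$. So for each fixed $\delta\in(0,1]$, the gradient $\mathbb ES_E$ eventually points strictly outward on the sphere $\|u-u^*\|=\delta$. This gives $\|\bar u-u^*\|\to0$ and $J_E\succeq cI$.

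The upper bounds follow from (6) and $\|\psi\|\le\|x\|$.

Finally, $|\mathcal K-\tau|\ge\min(\tau,1-\tau)/2$ outside a fixed bounded interval. Given $x$, the argument of $\mathcal K$ in $\psi(\bar u)$ lies in that interval with probability $O(h)$. Since $\psi_E(\bar u)$ has mean zero, $H_{E,E}\succeq c\,\mathbb E[x_Ex_E^\top]$. By (6), $\mathbb E[x_Ex_E^\top]\succeq J_E/C$. ∎

In particular, $\sigma_j$, $1/\sigma_j$, $\ell$, $M$ and $N$ are bounded, and $\|Ja\|\ge c$.

### A.2 Proof of Proposition 2

(i) By (4), $\ell^\top\zeta\sim\mathcal N(\bar u_j,\sigma_j^2)$ is independent of $\zeta^\perp=\zeta-M\ell^\top\zeta$. After reweighting, its conditional density given $\zeta^\perp$ is proportional to $\phi_{\sigma_j^2}(z-\bar u_j)W(\zeta^\perp+Mz)$. The variable $\Pi(\zeta,\bar u_j)$ is the corresponding probability integral transform.

(ii) Insert the definition of $W$ into $\Pi$. Then $\Pi(\xi,\beta)$ is the probability of $\{z\le0\}$ under the density on $\mathbb R\times\mathcal I$ proportional to

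$$\exp\Big\{\gamma_1z+\gamma_2t-\frac{z^2}{2\sigma_j^2}-\frac12\big\|\Omega^{-1/2}(Mz+Jat)\big\|^2\Big\}.$$

Here $\gamma$ is a $C$-Lipschitz affine function of $(\xi,\beta)$. The quadratic part is at most $-c(z^2+t^2)$, so before truncation $z$ and $t$ have bounded variances.

Restricting a normal distribution to a convex set does not increase the variance of any linear function (Brascamp and Lieb, 1976, Theorem 5.1). Hence $\nabla_\gamma\Pi=\operatorname{Cov}\big(1\{z\le0\},(z,t)\big)$ is bounded. ∎

## Appendix B: The tilted sample

We first note that

$$\mu,\ \bar u,\ u_0,\ d=O(r_n). \tag{7}$$

For $\mu$, use (3), (5) and Proposition 1. Next, $\bar u=-J_E^{-1}\mu_E$. Since $s^\top u_0\ge0$, we have

$$c\|u_0\|^2\le u_0^\top(J_Eu_0+\lambda s)\le Cr_n\|u_0\|.$$

This bounds $u_0$, and (5) then bounds $d$.

Fix $u\in\mathbb R^q$ and $\theta\in\mathbb R^p$ with $\|\theta\|\le\sqrt n$. Let $\widetilde{\mathbb P}$ be the law $\mathbb F_n$ reweighted by $e^{\theta^\top S(u)}$ and normalized. Under $\widetilde{\mathbb P}$ the observations are i.i.d., each with density $L\propto e^{\theta^\top\psi(u)/\sqrt n}$ relative to $\mathbb F$. For $u'\in\mathbb R^q$ and $\delta>0$, put

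$$\widetilde J(u')=\widetilde{\mathbb E}[k(u')\,xx_E^\top],\qquad \Delta(u',\delta)=\sup_{\|u''-u'\|\le\delta}\|\psi(u'')-\psi(u')\|\le\|x\|.$$

**Lemma 1.** *For each fixed $\nu\ge0$, uniformly in $u,\theta,u'$ and $\delta$:*

*(i) $\widetilde{\mathbb E}[k(u')\|x\|^\nu]\le C$ and $\|\widetilde J(u')-J\|\le C(\|\theta\|+\|u'-\bar u\|)/\sqrt n$;*

*(ii) $\widetilde{\mathbb E}[\Delta(u',\delta)\|x\|^\nu]\le C\delta/\sqrt n$;*

*(iii) $\widetilde{\mathbb E}\mathcal J(u)=\det\widetilde J_E(u)\prod_{i=0}^{q-1}(1-i/n)$.*

*Proof.* Since $\|\psi\|\le\|x\|$, we have $|L-1|\le C\|\theta\|n^{-1/2}e^{2\|x\|}$. This bound depends on $x$ alone, so (i) follows from (6) by conditioning on $x$.

For (ii), $\Delta(u',\delta)$ is at most $\|x\|$ times the integral of $K_h(\cdot-y)$ over an interval of length $2\delta\|x\|/\sqrt n$ determined by $x$. Thus $\mathbb E[\Delta\mid x]\le C\delta\|x\|^2/\sqrt n$, and we conclude as in (i).

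For (iii), let $X_A$ be the matrix with rows $x_{i,E}^\top$, $i\in A$. The Cauchy–Binet formula gives

$$\mathcal J(u)=n^{-q}\sum_{|A|=q}(\det X_A)^2\prod_{i\in A}k_i(u). \tag{8}$$

Expanding both copies of $\det X_A$ and using independence shows that each summand has mean $q!\det\widetilde J_E(u)$. ∎

**Lemma 2.** *Let $u,\theta=O(r_n)$ be deterministic, and put $m=\mu+H\theta$.*

*(i) $\log\mathbb Ee^{\theta^\top\xi(u)}=\theta^\top\mu+\frac12\theta^\top H\theta+O(r_n^3/\sqrt n)$.*

*(ii) Let $\mathbb P^*$ be the law $\widetilde{\mathbb P}$ reweighted by $\mathcal J(u)$ and normalized, and suppose that $H\to H_\infty$. Under $\mathbb P^*$,*

$$\xi(u)-m\Rightarrow\mathcal N(0,H_\infty),\qquad \widehat\xi-\xi(u)=o_p(1).$$

*Proof.* (i) The cumulant generating function of $\psi(u)$ has bounded third derivatives on the unit ball. Therefore

$$\log\mathbb Ee^{\theta^\top\xi(u)}=\theta^\top\mathbb E\xi(u)+\tfrac12\theta^\top\operatorname{Cov}(\psi(u))\,\theta+O(r_n^3/\sqrt n).$$

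For any tilt, the derivative of $\widetilde{\mathbb E}\xi(\cdot)$ is $\widetilde J(\cdot)-J$. Lemma 1 with zero tilt, together with (7), thus gives

$$\mathbb E\xi(u)=\mu+O(r_n^2/\sqrt n),\qquad \operatorname{Cov}\psi(u)=H+O(r_n/\sqrt n).$$

Substituting proves (i).

(ii) *The score under $\widetilde{\mathbb P}$.* For fixed $\gamma$, apply (i) at $\theta+\gamma$ and at $\theta$, and subtract. This gives $\log\widetilde{\mathbb E}e^{\gamma^\top(\xi(u)-m)}\to\frac12\gamma^\top H_\infty\gamma$, and hence the normal limit under $\widetilde{\mathbb P}$.

Let $u^\circ=-J_E^{-1}m_E=O(r_n)$. We claim that, for each fixed $R$,

$$\sup_{\|u'-u^\circ\|\le R}\|\xi(u')-\xi(u)\|=o_p(1). \tag{9}$$

For a single $u'$, Lemma 1 shows that the difference has mean $O(r_n^2/\sqrt n)$ and variance $O(r_n/\sqrt n)$. It is therefore $o_p(1)$.

Now cover the ball by a fixed number of balls of radius $\delta$. On the ball centered at $u'$, the process $\xi$ differs from $\xi(u')$ by at most $C\delta+n^{-1/2}\sum_i\Delta_i(u',\delta)$. By Lemma 1(ii), this bound has mean at most $C\delta$ and variance $O(n^{-1/2})$. Chebyshev's inequality, followed by $\delta\downarrow0$, proves (9).

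*Passing to $\mathbb P^*$.* By (8), a sample from $\mathbb P^*$ can be obtained from a sample from $\widetilde{\mathbb P}$ as follows. Choose a set $A$ of $q$ indices uniformly. Redraw these observations from their joint law reweighted by the summand for $A$.

The normalizing constant $q!\det\widetilde J_E(u)$ is bounded below, and $(\det X_A)^2\le\prod_{i\in A}\|x_i\|^2$. By Lemma 1(i), the norms of the redrawn covariates have bounded means. Since $\|\psi\|\le\|x\|$, redrawing changes $\xi$ by $O_p(n^{-1/2})$, uniformly in its argument. So the normal limit and (9) also hold under $\mathbb P^*$.

*Locating $\widehat u$.* We have $S_E(u')=J_E(u'-u^\circ)+\xi_E(u')-m_E$. On the sphere $\|u'-u^\circ\|=R$, (9) gives

$$(u'-u^\circ)^\top S_E(u')\ge cR^2-R\{\|\xi(u)-m\|+o_p(1)\}.$$

Since $\xi(u)-m$ is tight, the right side is positive with limiting probability arbitrarily close to one when $R$ is large. By convexity, $\widehat u-u^\circ=O_p(1)$. Now (9) yields $\widehat\xi-\xi(u)=o_p(1)$. ∎

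## Appendix C: Proofs for Section 4

### C.1 Proof of Proposition 3

Fix the data and write $w=\sqrt n\,\omega_n$. The solutions of (1) form the subdifferential at $w$ of the convex conjugate of $\sqrt n\,\widehat Q+\lambda\|\cdot\|_1$. Hence there is at most one solution for almost every $w$.

By the optimality conditions, $(u/\sqrt n,0)$ is a solution with signs $s$ and subgradient $(\lambda s,d')$ exactly when

$$w=S(u)+(\lambda s,d'),\qquad \operatorname{sign}(u)=s,\qquad \|d'\|_\infty\le\lambda.$$

The map $(u,d')\mapsto w$ has a block triangular derivative with determinant $\mathcal J(u)$, and almost every $w$ has at most one preimage. By a change of variables, $(u,d')$ has density $\phi_\Omega(S(u)+(\lambda s,d'))\,\mathcal J(u)$ on this region, given the data.

The map from $u$ to $(\widehat U,\widehat V)$ is linear and injective, so its Jacobian is a constant. Fixing $(\widehat D,\widehat V)=(d,v)$ and integrating over the segment and the data gives the stated ratio.

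For continuous $K$, the change of variables is the area formula for $C^1$ maps. For general $K$, the identity it requires is $\operatorname{Leb}(S_E(U))=\int_U\mathcal J(u)\,du$ for Borel sets $U$. This follows by approximating $K$ in $L^1$ by continuous kernels. The right side converges because each nonzero term of (8) is a product of $q$ kernels in linearly independent coordinates. The left side is the Monge–Ampère measure of the convex loss, and such measures converge weakly when the convex functions converge locally uniformly (Gutiérrez, 2001, Section 1.2). ∎

### C.2 Proof of Theorem 2

It suffices to consider an arbitrary sequence $t=t_n$ with $|t|\le Rr_n$. Passing to subsequences, we may assume that $H$ converges. Choose

$$\theta=-(H+\Omega)^{-1}(\mu+Ju_t+d)=O(r_n),\qquad m=\mu+H\theta.$$

Then $Ju_t+d+\Omega\theta=-m$. By (2), there is a nonrandom $\kappa>0$ such that, for all $\xi\in\mathbb R^p$,

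$$\phi_\Omega(\xi+Ju_t+d)=\kappa\,\exp\big\{\theta^\top(\xi-\mu)-\tfrac12\theta^\top H\theta\big\}\,\phi_\Omega(\xi-m). \tag{10}$$

Apply (10) at $\xi=\zeta$. The exponential factor moves the mean of $\zeta$ to $m$. So, with $Z\sim\mathcal N(0,H)$,

$$B_G(t)=\kappa\,\mathbb E\big[G(m+Z)\,\phi_\Omega(Z)\big].$$

Next apply (10) at $\xi=\xi(u_t)$. By Lemmas 1 and 2(i), the exponential factor times $\mathcal J(u_t)/\det J_E$ has mean $1+o(1)$. So, with $\mathbb P^*$ defined by $(u_t,\theta)$,

$$A_G(t)=\kappa\,\{1+o(1)\}\,\mathbb E^*\big[G(\widehat\xi)\,\phi_\Omega(\xi(u_t)-m)\big].$$

By Lemma 2(ii), replacing $\widehat\xi$ with $\xi(u_t)$ changes the last expectation by $o(1)$. Moreover, $\xi(u_t)-m$ and $Z$ have the same weak limit. The functions $z\mapsto G(m+z)\phi_\Omega(z)$ are uniformly bounded and uniformly Lipschitz, and weak convergence is uniform over such a class.

Hence $A_G(t)-B_G(t)=o(\kappa)$, whereas $B_1(t)=\kappa\,\phi_{H+\Omega}(0)\ge c\kappa$. ∎

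### C.3 Proof of Theorem 3

We have $B_1(t)=\phi_{H+\Omega}(\mu+Ju_0+d+tJa)$. By (7), this is at least $e^{-Cr_n^2}$ for $|t|\le1$, and at most $e^{Cr_n^2-ct^2}$ for all $t$. Both claims about $B_1$ follow.

For $A_1$ we treat $t>Rr_n$. The other tail follows on replacing $a$ with $-a$. Take $\theta=-r_n(a,0)$ and put $\Lambda(t)=\mathbb Ee^{\theta^\top S(u_t)}$. Write $\widetilde J_t$ for the matrix $\widetilde J_E(u_t)$ under the tilt defined by $(u_t,\theta)$. By Tonelli's theorem, $\Lambda$ is locally absolutely continuous, with

$$-\Lambda'(t)=r_n\,\Lambda(t)\,a^\top\widetilde J_ta.$$

By Lemma 1(i), the positive semidefinite matrix $\widetilde J_t$ is bounded uniformly in $t$. Hence $\det\widetilde J_t\le C\,a^\top\widetilde J_ta$. Also, (2) and (7) give $\phi_\Omega(S(u_t)+d)\le e^{Cr_n^2}e^{\theta^\top S(u_t)}$. Using Lemma 1(iii) and enlarging $C$, we obtain

$$A_1(t)\le e^{Cr_n^2}\Lambda(t)\det\widetilde J_t\le-e^{Cr_n^2}\Lambda'(t).$$

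Therefore $\int_{Rr_n}^\infty A_1(t)\,dt\le e^{Cr_n^2}\Lambda(Rr_n)$. Finally, Lemma 2(i) and (7) give

$$\log\Lambda(Rr_n)=\theta^\top J(u_0+Rr_na)+\theta^\top\mu+\tfrac12\theta^\top H\theta+o(1)\le(C-cR)\,r_n^2,$$

because $\theta^\top Ja=-r_n\,a^\top J_Ea\le-cr_n$. ∎

### C.4 Proof of Theorem 1

Take any sequence of distributions and conditioning values satisfying the hypotheses. Let $\chi:[0,1]\to\mathbb R$ be Lipschitz, and put $G=\chi\circ\Pi(\cdot,u_j^*)$. By Proposition 2(ii), $G$ is uniformly bounded and uniformly Lipschitz. We claim that

$$\int_{\mathcal I}A_G=\int_{\mathcal I}B_G+o\Big(\int_{\mathcal I}B_1\Big). \tag{11}$$

Fix $R\ge1$ with $cR>2C$, where $c,C$ are the constants of Theorem 3. Theorem 2 handles $\mathcal I\cap[-Rr_n,Rr_n]$. If $\mathcal I$ extends beyond this range, then it contains $(0,1)$ or $(-1,0)$, so $\int_{\mathcal I}B_1\ge e^{-Cr_n^2}$. Theorem 3 then shows that the rest of $\mathcal I$ contributes $o(\int_{\mathcal I}B_1)$. This proves (11).

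Apply (11) to $G$ and to the constant $1$. Proposition 3 gives

$$\mathbb E\big[\chi(\mathrm{Pivot}(b_n^{j\cdot E}))\ \big|\ \widehat D=d,\widehat V=v\big]=\frac{\mathbb E[\chi(\Pi(\zeta,u_j^*))\,W(\zeta)]}{\mathbb EW(\zeta)}+o(1).$$

By Propositions 1 and 2(ii), replacing $u_j^*$ with $\bar u_j$ changes the ratio by $o(1)$. By Proposition 2(i), the ratio then equals $\int_0^1\chi$.

The conditional law of the pivot therefore converges weakly to the uniform law, and the conditional coverage tends to $1-\alpha$. Since the sequence was arbitrary, the convergence is uniform. ∎
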